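\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref,url}
\usepackage{enumitem,dsfont,booktabs,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Minimax exponents for the threshold and the volume of a regular highest-density region under strong mixing on the simplex}
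\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurately the threshold and the volume of a highest-density region can be estimated from $n$ observations on the $d$-dimensional simplex. The density has a known H\"older smoothness $\beta>1$, and the contour of the region avoids both the critical points of the density and the boundary of the simplex. The minimax rate is $n^{-r}$, where
\[
r=\min\Big\{\frac{\beta}{2\beta+1},\frac{4\beta-2}{4\beta+d+1},\frac{\beta^2}{2\beta+d}\Big\}
\quad\text{and}\quad
r=\min\Big\{\frac12,\frac{4\beta}{4\beta+d+1},\frac{\beta(\beta+1)}{2\beta+d}\Big\}
\]
for the threshold and the volume, respectively. Our bounds match up to constants, except when the third exponent attains the minimum, in which case they match up to a power of $\log n$. The lower bounds hold for independent data. The upper bounds hold for strongly mixing sequences with an $L^p$ bound on the pair densities and an explicit polynomial mixing rate. For a density with two bounded derivatives, the exponent for the threshold is $2/5$ up to dimension six and $4/(d+4)$ afterwards.
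\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The highest-density region (HDR) of a density $f$ with coverage $\gamma$ is the set $\{f\geq\tau\}$, where the threshold $\tau$ is chosen so that the set has probability $\gamma$ \citep{Hyndman1996}. The threshold separates typical observations from unusual ones, and the volume of the region measures dispersion. \citet{DKO2025} studied the Dirichlet kernel density estimator for strongly mixing compositional data, and summarized their analysis of vehicle market shares by a table of ten estimated HDR thresholds. Their theory is pointwise, so it does not tell how accurate such numbers are, and they mention inference for HDRs as a goal for future work. The first question is how accurate any estimator of these numbers can be.

Estimation of a level set itself is well understood. Minimax rates were found by \citet{Tsybakov1997} and \citet{RigolletVert2009}. Plug-in regions with an estimated threshold were studied by \citet{SamworthWand2010} and \citet{CadrePelletierPudlo2013}, and conformal versions by \citet{Ohn2026}. The threshold and the volume, however, average the estimation error along the contour, so one expects faster rates for them than for the set.

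Several results confirm this in special ranges. \citet{EinmahlMason1992} and \citet{Polonik1995,Polonik1997} obtained root-$n$ limits for minimum volumes and excess masses when the level sets belong to a Donsker class. \citet{Qiao2021} studied plug-in estimators of integrals along a contour. The work closest to ours is that of \citet{ChenGao2025}, who identified the one-dimensional rate $n^{-\beta/(2\beta+1)}$ for integrals over upper level sets, and attained it when the smoothness $\beta$ is large enough relative to the dimension $d$. With no regularity assumption on the contour, \citet{ButuceaMougeotTribouley2007} estimated the excess mass at a rate that improves on $n^{-\beta/(2\beta+d)}$ by a logarithmic factor. To our knowledge, the optimal rates for a regular contour and general $(\beta,d)$ have not been determined, even for independent and identically distributed (iid) data.

The present paper finds the minimax exponents of both quantities for every $\beta>1$ and $d\geq1$, when $\beta$ is known and the contour is regular and interior to the simplex. Each exponent is the minimum of three terms. The first is the known one, namely $\beta/(2\beta+1)$ for the threshold and $1/2$ for the volume. The second is caused by a quadratic functional that lives on the contour. The third has a numerator that is quadratic in $\beta$, because the smoothness of $f$ enters twice: it limits how well the contour can be located, and it also limits how smoothly the target depends on that location. In the third regime, a logarithmic gap remains between our bounds. The upper bounds use only dependence conditions that \citet{DKO2025} impose for their central limit theorem.

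The proofs build on several known ideas. Expanding a functional around a pilot estimator, and the elbow caused by its quadratic term, go back to \citet{BickelRitov1988} and \citet{BirgeMassart1995}. Retaining only some combinations of scales in a higher-order term is a device of \citet{KerkyacharianPicard1996} and \citet{Tchetgen2008}. The effect of the finite smoothness of a functional on its rate is familiar from Gaussian models \citep[e.g.,][]{KoltchinskiiZhilova2021}, and priors with many matching moments are due to \citet{LNS1999}. The main new steps are a polynomial expansion in derivatives taken across the pilot contour, the accounting of scales that this expansion permits, and a lower bound that combines a known fine ripple with unknown coarser displacements of the contour.

Section~\ref{sec:definitions} introduces the notation. Section~\ref{sec:results} states the results, and Section~\ref{sec:illustration} specializes them to twice differentiable densities. Section~\ref{sec:discussion} discusses their limits. The theorems are proved in Section~\ref{sec:proofs}, using the lemmas of Section~\ref{sec:lemmas}.

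\section{Definitions and notations}\label{sec:definitions}

Let $\Sd=\{\bb{x}\in[0,1]^d: x_1+\dots+x_d\leq1\}$ and fix a coverage $\gamma\in(0,1)$. For a density $f$ on $\Sd$, a level $t>0$ and $\sigma\in\{0,1\}$, put
\[
T_\sigma(f,t)=\int_{\Sd}\{f(\bb{x})-\sigma t\}\,\ind_{\{f(\bb{x})\geq t\}}\,\rd\bb{x}.
\]
Thus $P_f(t)=T_0(f,t)$ is the probability of the level set, and $T_1(f,t)$ is its excess mass. The two targets are
\[
\theta_0(f)=\tau(f)=\sup\{t:P_f(t)\geq\gamma\},\qquad \theta_1(f)=\Vol\{f\geq\tau(f)\}.
\]
Since $P_f(t)\geq 1-t$, one always has $\tau(f)\geq1-\gamma$.

Fix $\beta>1$, and let $\ell=\lceil\beta\rceil-1$, $\kappa=\min(\beta-1,1)$ and $D=2\beta+d$. The norm $\|\phi\|_{C^\beta}$ is the largest of the sup-norms of the partial derivatives of $\phi$ of order at most $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$. For $L\geq1$, let $\FF=\FF(\beta,L)$ be the set of densities on $\Sd$ such that $\|f\|_{C^\beta}\leq L$ and
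\begin{equation}\label{eq:regular}
|f(\bb{x})-\tau(f)|\leq 1/L\quad\Longrightarrow\quad |\nabla f(\bb{x})|\geq 1/L\ \text{ and }\ \mathrm{dist}(\bb{x},\partial\Sd)\geq1/L .
\end{equation}

The observations $\bb{X}_1,\dots,\bb{X}_n$ are the first terms of a sequence with common marginal density $f$. Its strong mixing coefficient $\alpha(j)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $i\in\N$, events $A$ determined by $\bb{X}_1,\dots,\bb{X}_i$, and events $B$ determined by $\bb{X}_{i+j},\bb{X}_{i+j+1},\dots$

For a dyadic scale $b\in\{1,1/2,1/4,\dots\}$, a \emph{cell} is an intersection, with nonempty interior, of $\Sd$ and a half-open dyadic cube of side $b$. Let $\VV_b$ be the space of functions that are polynomials of degree at most $\ell$ on each cell, and let $\Pi_b$ be the orthogonal projection of $L^2(\Sd)$ onto $\VV_b$. These spaces are nested. For a coordinate $z$, an integer $0\leq j\leq\ell$ and an interior point $\bb{x}$ of $\Sd$, with derivatives taken cell by cell,
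\begin{gather}
\partial_z^j\Pi_b\phi(\bb{x})=\int k_{b,j}(\bb{x},\bb{x}')\phi(\bb{x}')\,\rd\bb{x}',\qquad |k_{b,j}(\bb{x},\bb{x}')|\leq Cb^{-d-j}\ind_{\{|\bb{x}-\bb{x}'|\leq\sqrt d\,b\}},\label{eq:kernel}\\
|\partial_z^j(\phi-\Pi_b\phi)(\bb{x})|\leq C\|\phi\|_{C^\beta}\,b^{\beta-j},\label{eq:approx}
\end{gather}
where $k_{b,j}(\bb{x},\cdot)\in\VV_b$. Indeed, up to its boundary, each cell is a translate of $b\{\bb{u}\in[0,1]^d:u_1+\dots+u_d\leq i\}$ for some $i\in\{1,\dots,d\}$, so \eqref{eq:kernel} follows by scaling. Subtracting a Taylor polynomial then gives \eqref{eq:approx}. The kernel $k_{b,0}$ also defines $\Pi_b\mu$ for an empirical measure $\mu$.

We write $u\ll v$ or $u=\OO(v)$ when $|u|\leq Cv$ for all large $n$, with $C$ depending only on $\beta,d,\gamma,L$ and on the parameters $p,\nu$ below. We write $u\asymp v$ when $u\ll v\ll u$. The notation $U_n=\OO_{\PP}(a_n)$ is always uniform: $\limsup_n\sup\PP(|U_n|>\lambda a_n)\to0$ as $\lambda\to\infty$, the supremum being taken over all sequences that satisfy the assumptions below.

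\section{Minimax properties}\label{sec:results}

The following assumptions are used.

\begin{enumerate}[label=A\arabic*]\setlength\itemsep{0em}
\item The density $f$ belongs to $\FF(\beta,L)$, with $\beta>1$.\label{ass:1}
\item For some $p\in(2,\infty)$, the functions $h_{i,j}=f_{\bb{X}_i,\bb{X}_j}-f\otimes f$ satisfy $\sup_{i\neq j}\|h_{i,j}\|_p\leq L$.\label{ass:2}
\item One has $\alpha(j)\leq Lj^{-\nu}$ for all $j$, where $\nu>2(p-1)/(p-2)$ and $\nu\geq\beta d/(2\beta+d)$.\label{ass:3}
\end{enumerate}

\begin{remark}
Assumption~\ref{ass:2} and the first inequality on $\nu$ are the dependence conditions of \citet{DKO2025}, who follow \citet{Bosq1998}. They imply $\nu>2$. Since $\beta d/(2\beta+d)<\min(\beta,d/2)$, the second inequality on $\nu$ is automatic when $\beta\leq2$ or $d\leq4$. It is always weaker than the condition $\nu\geq(d+4)/2$ in Theorem~2 of \citet{DKO2025}. Any iid sequence satisfies \ref{ass:2}--\ref{ass:3}.
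\end{remark}

Define the exponents
\[
r_{0,1}=\frac{\beta}{2\beta+1},\qquad r_{1,1}=\frac12,\qquad r_{\sigma,2}=\frac{4\beta-2+2\sigma}{4\beta+d+1},\qquad r_{\sigma,3}=\frac{\beta(\beta+\sigma)}{2\beta+d},
\]
and, for $q\in\R$, the rates
\[
\psi_{\sigma,n}(q)=n^{-r_{\sigma,1}}+n^{-r_{\sigma,2}}+n^{-r_{\sigma,3}}(\log n)^q .
\]

The first theorem says that these rates can be attained.

\begin{theorem}[Upper bounds]\label{thm:upper}
There are a number $q=q(\beta)$ and estimators $\hat\theta_0,\hat\theta_1$, which depend on the data and on $(\beta,d,\gamma,L,p,\nu)$, such that, uniformly under Assumptions~\ref{ass:1}--\ref{ass:3},
\[
\hat\theta_\sigma-\theta_\sigma(f)=\OO_{\PP}\{\psi_{\sigma,n}(q)\},\qquad\sigma\in\{0,1\}.
\]
\end{theorem}

The second says that none of the exponents can be improved, even without dependence.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\beta>1$. There are $L_0,c>0$, depending only on $(\beta,d,\gamma)$, such that, for $L\geq L_0$, $\sigma\in\{0,1\}$ and iid observations,
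\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{f\in\FF(\beta,L)}\PP_f\big\{|\tilde\theta-\theta_\sigma(f)|\geq c\,\psi_{\sigma,n}(-\beta-\sigma)\big\}\geq\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

The two bounds have the same order whenever $r_{\sigma,3}>\min(r_{\sigma,1},r_{\sigma,2})$. Comparing the exponents shows when the dimension is harmless.

\begin{corollary}\label{cor:dimension}
Consider uniform rates in probability under Assumptions~\ref{ass:1}--\ref{ass:3}, with $L\geq L_0$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item The threshold is never root-$n$ estimable. The rate $n^{-\beta/(2\beta+1)}$ is attainable if $d\leq4\beta-1-2/\beta$ and $d<2\beta^2-\beta$. It is unattainable if $d$ exceeds either bound.
\item The volume is root-$n$ estimable if $d\leq4\beta-1$ and $d<2\beta^2$. It is not if $d$ exceeds either bound.
\end{enumerate}
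\end{corollary}

\section{Illustration for twice differentiable densities}\label{sec:illustration}

Table~\ref{tab:rates} gives the rates for $\beta=2$, the order of smoothness used by \citet{DKO2025}. Their application has $d=2$. In that dimension, the density itself has the pointwise rate $n^{-1/3}$, whereas a regular interior HDR has a threshold with the rate $n^{-2/5}$ and a volume with the rate $n^{-1/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Target & Dimension & Minimax rate & Bounds match up to\\
\midrule
Threshold & $d\leq5$ & $n^{-2/5}$ & constants\\
 & $d\geq6$ & $n^{-4/(d+4)}$ & a power of $\log n$\\
\midrule
Volume & $d\leq7$ & $n^{-1/2}$ & constants\\
 & $8\leq d\leq10$ & $n^{-8/(d+9)}$ & constants\\
 & $d\geq11$ & $n^{-6/(d+4)}$ & a power of $\log n$\\
\bottomrule
\end{tabular}
\caption{Rates given by Theorems~\ref{thm:upper} and~\ref{thm:lower} for $\beta=2$.}
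\label{tab:rates}
\end{table}

The three exponents for the threshold coincide at $(\beta,d)=(2,6)$, and the middle regime does not appear for this smoothness. It does appear for smoother densities. At $(\beta,d)=(3,12)$, for instance, the three exponents are $3/7$, $2/5$ and $1/2$.

\section{Discussion}\label{sec:discussion}

The three terms for the threshold can be read as follows. A perturbation of $f$ with width $b$ and height $b^\beta$ moves the contour by about $b^\beta$. If it runs along the contour with a constant sign, it cannot be detected for $b\asymp n^{-1/(2\beta+1)}$. This gives the first term. If its sign is random along the contour, it cannot be detected for $b\asymp n^{-2/(4\beta+d+1)}$. The displacements then cancel to first order, but the perturbation also changes the slope of $f$ by $b^{\beta-1}$, which leaves a net displacement $b^{2\beta-1}$. This gives the second term. Finally, the contour can be located only to within about $\e=n^{-\beta/(2\beta+d)}$. A ripple in $f$ with wavelength $\e$ and height $\e^\beta$ moves the contour inward or outward according to the phase at which the two meet, and the data do not reveal that phase. This gives the third term, even if the ripple is known.

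Several questions remain open. We do not determine the power of $\log n$ in the third regime. Our estimators require the smoothness and the constants of the model to be known, and they are designed to establish rates, with no attempt at practical tuning. Condition \eqref{eq:regular} excludes contours that meet the boundary of the simplex, which can happen when one share is small. Finally, the theorems give a benchmark for the Dirichlet plug-in estimator, but they do not give the exact rate of that estimator.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof.upper}

\noindent{\it Step 1: Scales and pilot.}
Choose dyadic scales $\delta$ and $\e$ with
\[
\delta\asymp n^{-1/D},\qquad \e\asymp\delta^\beta\sqrt{\log n}.
\]
For large $n$, one has $\delta^\beta\leq\e<\delta$. Cut the sample into a fixed, sufficiently large number of intervals of equal length $m\asymp n$, and discard every second one. The remaining intervals are called \emph{stretches}, and they are used in chronological order.

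By Lemma~\ref{lem:pilot}, the first stretch gives a pilot $g\in\FF$ such that $\Delta=f-g$ satisfies $\|\Delta\|_\infty\ll\e$ with probability tending to one. All the bounds below are stated on this event. By Lemma~\ref{lem:contour}(c), for a suitable constant $C_1$, the interval $I=[\tau(g)-C_1\e,\tau(g)+C_1\e]$ contains $\tau(f)$.

\bigskip
\noindent{\it Step 2: Estimation of $T_\sigma(f,t)$.}
Let $t\in I$ be determined by the stretches already used. Let $\mu_1,\dots,\mu_K$ be the empirical measures of the next $K$ stretches, with $K$ as in Lemma~\ref{lem:expansion}, and put $Z_i=\sqrt m\,(\Pi_\e\mu_i-\Pi_\e f)$. We construct an estimator such that
\begin{equation}\label{eq:T.rate}
\hat T_\sigma(t)-T_\sigma(f,t)=\OO_{\PP}\{\psi_{\sigma,n}(q)\}.
\end{equation}
Since $\e^{\beta+\sigma}\ll\psi_{\sigma,n}(q)$ for $q\geq(\beta+1)/2$, it suffices to estimate each term of the expansion \eqref{eq:expansion} at this rate.

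The first term is estimated by $\int(\Pi_\e\mu_1-\sigma t)\ind_{\{g\geq t\}}$. The error is
\[
m^{-1/2}\langle\Pi_\e\ind_{\{g\geq t\}},Z_1\rangle+\int(\Pi_\e f-f)\ind_{\{g\geq t\}}.
\]
The inner product term is $\OO_{\PP}(n^{-1/2})$ by Lemma~\ref{lem:forms}. A cell on which the indicator is constant contributes nothing to the integral. The other cells lie in $\{|g-t|\leq C\e\}$, which has volume $\OO(\e)$ by Lemma~\ref{lem:contour}(b). Hence the integral is $\OO(\e^{\beta+1})$ by \eqref{eq:approx}.

Now consider one of the other terms,
\[
H=\int_Ya(\bb{y})\prod_{i=1}^k\partial_z^{j_i}\Pi_\e\Delta\{\bb{x}(\bb{y})\}\,\rd\bb{y},\qquad j_1+\dots+j_k\leq k-1-\sigma .
\]
Let $\mathcal B$ be the set of dyadic scales in $[\e,\delta]$. Put $W_\delta=\Pi_\delta$, and $W_b=\Pi_b-\Pi_{2b}$ for $b<\delta$, so that $\Pi_\e=\sum_{b\in\mathcal B}W_b$. By \eqref{eq:kernel} and \eqref{eq:approx},
\begin{equation}\label{eq:blocks}
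|\partial_z^jW_b\Delta|\ll b^{\beta-j}\quad(b<\delta),\qquad |\partial_z^jW_\delta\Delta|\ll\delta^{\beta-j}\log n .
\end{equation}
For $\bb{b}=(b_1,\dots,b_k)\in\mathcal B^k$, let $b_*=\min_ib_i$ and
\begin{equation}\label{eq:Bv}
B(\bb{b})=b_*^{1+\sigma-k}\prod_{i=1}^kb_i^\beta,\qquad v(\bb{b})=b_*^{d-1}\prod_{i=1}^k(\delta/b_i)^D .
\end{equation}
Let $\Lambda(\bb{b})=(\log n)^k$ if $k\geq2$ and some $b_i$ equals $\delta$, and let $\Lambda(\bb{b})=1$ otherwise. As shown next, $B$ bounds the size of the contribution of $\bb{b}$ to $H$, and $Bv^{1/2}$ bounds the noise in estimating it, up to the factor $\Lambda$. We therefore keep only the scales with $v\leq1$:
\[
\hat H=\sum_{\bb{b}:\,v(\bb{b})\leq1}\int_Ya(\bb{y})\prod_{i=1}^k\partial_z^{j_i}(W_{b_i}\mu_i-W_{b_i}g)\{\bb{x}(\bb{y})\}\,\rd\bb{y}.
\]

By \eqref{eq:blocks} and the constraint on the $j_i$, a discarded $\bb{b}$ contributes $\OO\{\Lambda(\bb{b})B(\bb{b})\}$ to $H$. No logarithm is needed for $k=1$, because the scale $\delta$ is then never discarded.

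In the retained terms, substitute $W_b\mu_i-W_bg=W_b\Delta+m^{-1/2}W_bZ_i$ and expand the product. Their total error is
\[
\sum_{\emptyset\neq S\subseteq\{1,\dots,k\}}m^{-|S|/2}\Big\langle\sum_{\bb{b}:\,v(\bb{b})\leq1}G_{S,\bb{b}},\ \bigotimes_{i\in S}Z_i\Big\rangle,
\]
where, with $w_i$ the kernel of $\partial_z^{j_i}W_{b_i}$,
\[
G_{S,\bb{b}}=\int_Ya(\bb{y})\prod_{i\notin S}\partial_z^{j_i}W_{b_i}\Delta\{\bb{x}(\bb{y})\}\ \bigotimes_{i\in S}w_i\{\bb{x}(\bb{y}),\cdot\}\,\rd\bb{y}\ \in\ \VV_\e^{\otimes|S|}.
\]
By \eqref{eq:kernel}, the inner product of $w_i\{\bb{x}(\bb{y}),\cdot\}$ and $w_i\{\bb{x}(\bb{y}'),\cdot\}$ is $\OO(b_i^{-d-2j_i})$, and it vanishes unless $|\bb{y}-\bb{y}'|\leq Cb_i$. Write $\|G_{S,\bb{b}}\|_2^2$ as a double integral over $Y\times Y$, where $Y\subset\R^{d-1}$, and use $m^{-1}\asymp\delta^D$. With $b_S=\min_{i\in S}b_i$, this gives
\[
m^{-|S|}\|G_{S,\bb{b}}\|_2^2\ll\Lambda(\bb{b})^2B(\bb{b})^2\,b_S^{d-1}\prod_{i\in S}(\delta/b_i)^D\leq\Lambda(\bb{b})^2B(\bb{b})^2v(\bb{b}).
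\]
The last inequality is clear when $b_S=b_*$. Otherwise it follows from $b_*^{d-1}(\delta/b_*)^D\geq\delta^{d-1}\geq b_S^{d-1}$. Applying Lemma~\ref{lem:forms} once for each $S$, and then the triangle inequality over $\bb{b}$, we obtain
\[
\hat H-H=\OO_{\PP}\Big[\sum_{\bb{b}\in\mathcal B^k}\Lambda(\bb{b})B(\bb{b})\min\{1,v(\bb{b})^{1/2}\}\Big].
\]
Lemma~\ref{lem:sum} now proves \eqref{eq:T.rate}.

\bigskip
\noindent{\it Step 3: The threshold.}
Put $t_0=\tau(g)$. Given $t_i$, compute $\hat T_0(t_i)$ from fresh stretches, and let $t_{i+1}$ be the point of $I$ nearest to
\[
t_i-\{\hat T_0(t_i)-\gamma\}/P_g'(t_0).
\]
Since $P_f\{\tau(f)\}=\gamma$, the mean value theorem and Lemma~\ref{lem:contour}(b)--(c) give
\[
|t_{i+1}-\tau(f)|\ll\e^{\kappa/2}|t_i-\tau(f)|+|\hat T_0(t_i)-P_f(t_i)|.
\]
Let $\hat\theta_0$ be the iterate with index $\lceil2\beta/\kappa\rceil$. By \eqref{eq:T.rate}, its error is $\OO(\e^\beta)+\OO_{\PP}\{\psi_{0,n}(q)\}=\OO_{\PP}\{\psi_{0,n}(q)\}$.

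\bigskip
\noindent{\it Step 4: The volume.}
Using fresh stretches once more, put $\hat\theta_1=\{\gamma-\hat T_1(\hat\theta_0)\}/\hat\theta_0$. By \eqref{eq:volume} and \eqref{eq:T.rate}, its error is $\OO_{\PP}\{\psi_{1,n}(q)+\psi_{0,n}(q)^2\}$. As $\beta>1$, one has $2r_{0,i}>r_{1,i}$ for $i=1,2,3$, so the second term is negligible. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the method of two priors \citep[Section~2.7.4]{Tsybakov2009}. Suppose that two priors on $\FF$ give laws of the sample at total variation distance at most $1/4$. Suppose also that, with prior probability tending to one, the target is at least $\theta+s_n$ under one prior and at most $\theta-s_n$ under the other. Then every estimator errs by at least $s_n$ with probability at least $3/8-\oo(1)$ for some $f\in\FF$. It suffices to treat the three terms of $\psi_{\sigma,n}$ separately.

\bigskip
\noindent{\it Step 1: A base density with a flat piece of contour.}
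Take a smooth radial density supported on a ball inside $\Sd$, whose gradient vanishes in the open ball only at the center. Its HDR contour is a sphere. Near the point of that sphere where the gradient points along the first axis, use a smooth cutoff to replace the density by its affine tangent on a ball of small radius $s$, and renormalize. The density changes by $\OO(s^2)$ and its gradient by $\OO(s)$. The threshold changes by $\OO(s^2)$, by \eqref{eq:sandwich}, so the new contour still crosses the affine part. After a translation, and writing $\bb{x}=(z,\bb{y})$, we have a smooth density $f_0$ with a regular interior contour at the level $\tau_0=\tau(f_0)$, such that
\[
f_0(z,\bb{y})=\tau_0+az\quad\text{on a cube }Q=[-2\varrho,2\varrho]^d,\qquad a>0 .
\]
There is an $L_0$ such that $\FF(\beta,L_0)$ contains every density $f$ with $\|f-f_0\|_{C^\beta}\leq1$ that is close enough to $f_0$ in $C^1$. All the perturbations below are supported where $f_0$ is bounded away from zero, tend to zero in $C^1$, and have $C^\beta$ norm $\OO(c)+\oo(1)$. Here $c$ is a small constant, so they are all admissible.

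Fix smooth probability densities $\xi_+$ and $\xi_-$, compactly supported in $\{f_0>\tau_0\}\setminus Q$ and $\{0<f_0<\tau_0\}\setminus Q$, respectively. Adding $c_+\xi_++c_-\xi_-$, with $c_\pm$ small, increases both $T_0(\cdot,\tau_0)$ and $T_1(\cdot,\tau_0)$ by $c_+$. Fix also a smooth $\omega_0\geq0$ that is supported inside $Q$ and equals one on $[-\varrho,\varrho]^d$.

For a perturbed function $f$, let $u(\bb{y})$ be the root of $f(\cdot,\bb{y})=\tau_0$ in $Q$. Then
\begin{equation}\label{eq:T.root}
T_\sigma(f,\tau_0)=\int(f-\sigma\tau_0)\ind_{\{f_0\geq\tau_0\}}-\int\!\!\int_0^{u(\bb{y})}\{f(z,\bb{y})-\sigma\tau_0\}\,\rd z\,\rd\bb{y}.
\end{equation}
By Lemma~\ref{lem:contour}(b), the difference $\tau(f)-\tau_0$ has the sign and the order of $T_0(f,\tau_0)-\gamma$, and
\begin{equation}\label{eq:convert}
\theta_1(f)=\{\gamma-T_1(f,\tau_0)\}/\tau_0+\OO\big[\{T_0(f,\tau_0)-\gamma\}^2\big].
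\end{equation}

For $\vartheta\in\{0,1\}$, let $\phi_\vartheta$ be smooth and supported in $(-1,1)$, with integral zero on each half-line and $\phi_\vartheta(z)=1+\vartheta z$ near zero. If $f=f_0+A(\bb{y})\phi_\vartheta(z/b)$ with $|A|\ll b^\beta$ and $b\to0$, then $u=-A/(a+\vartheta A/b)$. Thus \eqref{eq:T.root} gives
\begin{equation}\label{eq:exact}
T_\sigma(f,\tau_0)-T_\sigma(f_0,\tau_0)=\int\frac{(1-\sigma)\tau_0A+A^2/2}{a+\vartheta A/b}\,\rd\bb{y}.
\end{equation}

\bigskip
\noindent{\it Step 2: The first term.}
For the threshold, compare $f_0$ with the density given by $\vartheta=0$, $A(\bb{y})=cb^\beta\omega_0(0,\bb{y})$ and $b=n^{-1/(2\beta+1)}$. By \eqref{eq:exact}, the thresholds differ by a quantity of order $b^\beta$. For the volume, compare $f_0$ with $f_0+cn^{-1/2}(\xi_+-\xi_-)$. By \eqref{eq:convert}, the volumes differ by a quantity of order $n^{-1/2}$. In both cases the $\chi^2$ divergence for one observation is $\OO(c^2/n)$, so the samples are within $1/4$ in total variation for small $c$. This settles $d=1$, where the first term dominates.

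\bigskip
\noindent{\it Step 3: The second term.}
Let $d\geq2$. Choose a smooth $\omega$ supported in $(0,1)^{d-1}$, with $|\omega|\leq1$, $\int\omega=0$, and $|\omega|=1$ on a set of measure at least $0.9$. Place disjoint cubes $\bb{y}_i+b(0,1)^{d-1}$ in $[-\varrho,\varrho]^{d-1}$ so that their union $Y$ has measure $|Y|\asymp1$. There are $\OO(b^{1-d})$ of them. Put
\begin{equation}\label{eq:A}
A(\bb{y})=cb^\beta\sum_iU_i\,\omega\{(\bb{y}-\bb{y}_i)/b\}.
\end{equation}
Take $\vartheta=1$, $b=n^{-2/(4\beta+d+1)}$, and independent uniform signs $U_i$. For every choice of signs, $\int A=0$ and $\int A^2\asymp b^{2\beta}$. Since
\[
\frac{A}{a+A/b}=\frac Aa-\frac{A^2}{ab(a+A/b)},
\]
formula \eqref{eq:exact} shows that $T_0$ decreases by a quantity of order $b^{2\beta-1}$ and that $T_1$ increases by a quantity of order $b^{2\beta}$. The remainder in \eqref{eq:convert} is $\OO(b^{4\beta-2})=\oo(b^{2\beta})$. Hence $\theta_\sigma(f_0)-\theta_\sigma(f)\asymp b^{2\beta-1+\sigma}=n^{-r_{\sigma,2}}$.

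Let $s_i\ll c^2b^D$ be the integral of the squared $i$th bump divided by $f_0$. With $U_i'$ an independent copy of $U_i$, the $\chi^2$ divergence of the mixture from $f_0^{\otimes n}$ satisfies
\[
1+\chi^2=\EE\Big(1+\sum_iU_iU_i's_i\Big)^n\leq\prod_i\cosh(ns_i)\leq\exp(Cc^4n^2b^{4\beta+d+1})=\exp(Cc^4).
\]
This proves the claim for small $c$.

\bigskip
\noindent{\it Step 4: The third term.}
If $d<2\beta^2-\beta$, then $r_{\sigma,3}>r_{\sigma,1}$ for both values of $\sigma$, and there is nothing to prove. So assume $d\geq2\beta^2-\beta$, which implies
\begin{equation}\label{eq:fluct}
2\beta+(d-1)/2>\beta(\beta+1).
\end{equation}
Let $b=n^{-1/D}$, $M=\lceil\log n\rceil$ and $\eta=cb^\beta/(\pi aM)$. In \eqref{eq:A}, let the variables $MU_i$ be iid $\mathrm{Binomial}(M,1/2)$, conditioned to be even under the first prior and odd under the second. Because $\sum_j(-1)^j\binom Mjj^r=0$ for $r<M$, the two laws of $U_i$ have the same moments of order less than $M$. With $s(v)=\cos v+\sin v$, put
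\[
f=f_0+c\eta^\beta s(z/\eta)\,\omega_0(z,\bb{y})+A(\bb{y})\phi_0(z/b)+c_+\xi_++c_-\xi_-,
\]
where the deterministic numbers $c_\pm=\oo(1)$ are chosen below. Only $A$ depends on the prior.

For $\bb{y}\in Y$, the root satisfies $au+A+c\eta^\beta s(u/\eta)=0$, so $u/\eta=-A/(a\eta)+\OO(\eta^{\beta-1})$. With the primitive $\tilde s(v)=\sin v-\cos v$,
\[
-\int_0^u(f-\tau_0)\,\rd z=\frac{A^2}{2a}-\frac a2\Big(u+\frac Aa\Big)^2-c\eta^{\beta+1}\{\tilde s(u/\eta)-\tilde s(0)\}.
\]
The middle term is $\OO(\eta^{2\beta})$. The variable $\int A^2\,\rd\bb{y}$ has the same mean under both priors. Its standard deviation is $\OO(b^{2\beta+(d-1)/2})$, which is $\oo(\eta^{\beta+1})$ by \eqref{eq:fluct}. Using \eqref{eq:T.root} and $\int A=0$, we find that, with prior probability tending to one,
\[
\begin{aligned}
T_0(f,\tau_0)&=\bar T_0+\frac{c\tau_0}{a}\,\eta^\beta\int_Ys\{-A/(a\eta)\}\,\rd\bb{y}+\oo(\eta^\beta),\\
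T_1(f,\tau_0)&=\bar T_1-c\,\eta^{\beta+1}\int_Y\tilde s\{-A/(a\eta)\}\,\rd\bb{y}+\oo(\eta^{\beta+1}),
\end{aligned}
\]
where $\bar T_0$ and $\bar T_1$ are deterministic and common to both priors. Choose $c_+$ so that $\bar T_0=\gamma$, and then $c_-$ so that $\int f=1$. Both are $\oo(1)$.

On at least $90\%$ of the $i$th cube, $A/(a\eta)=\pm\pi MU_i$. There, $s$ and $-\tilde s$ both equal $(-1)^{MU_i}$. Elsewhere they are bounded by $\sqrt2$. Hence the integrals of $s$ and $-\tilde s$ are at least $0.7|Y|$ under the first prior and at most $-0.7|Y|$ under the second. The remainder in \eqref{eq:convert} is $\OO(\eta^{2\beta})=\oo(\eta^{\beta+1})$. So the priors separate $\theta_\sigma$ by a quantity of order
\[
\eta^{\beta+\sigma}\asymp n^{-r_{\sigma,3}}(\log n)^{-\beta-\sigma}.
\]

It remains to compare the mixtures. Let $\bar f$ be the density obtained when all the $U_i$ vanish. On the box $(-b,b)\times\{\bb{y}_i+b(0,1)^{d-1}\}$, one has $f=\bar f(1+U_i\varphi_i)$, where $\int\varphi_i\bar f=0$ and $|\varphi_i|\leq Ccb^\beta$. The numbers $N_i$ of observations in the boxes therefore have a law that does not depend on the $U_i$, and the boxes are independent given these numbers. Given $N_i$, the density of the observations in box $i$, relative to their law under $\bar f$, is $\sum_j\EE(U_i^j)\,e_j$. Here $e_j$ is the $j$th elementary symmetric polynomial in the $N_i$ values of $\varphi_i$. The $e_j$ are orthogonal, with squared norms at most $\binom{N_i}j(Ccb^\beta)^{2j}$. Moreover, $\EE\binom{N_i}j\leq(Cnb^d)^j/j!$ and $nb^D=1$. The moments of $U_i\in[0,1]$ agree below order $M$. By the Cauchy--Schwarz inequality, the total variation distance between the mixtures is thus at most
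\[
\sum_i\Big\{\sum_{j\geq M}\frac{(C'c^2)^j}{j!}\Big\}^{1/2}\ll\frac{n}{\sqrt{M!}}\longrightarrow0
\]
for small $c$. \qed

\section{Technical lemmas}\label{sec:lemmas}

The scales $\delta,\e$ and the stretches are those of Section~\ref{sec:proof.upper}. When $d=1$, the variable $\bb{y}$ is absent and integration over $Y$ is omitted. The first lemma describes the contours near the threshold.

\begin{lemma}\label{lem:contour}
There is a constant $c_0>0$ such that the following holds for all $g\in\FF$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item There are $\OO(1)$ smooth functions $\chi\geq0$, with $\|\chi\|_{C^\beta}\ll1$, whose sum is one on $\{|g-\tau(g)|\leq2c_0\}$. For each $\chi$, after permuting and reflecting the coordinates and writing $\bb{x}=(z,\bb{y})$, the support lies in a box $J\times Y$ interior to $\Sd$ on which $\partial_zg\asymp1$. For $|t-\tau(g)|\leq c_0$ and $\bb{y}\in Y$, the equation $g(z,\bb{y})=t$ has a unique root $\zeta_t(\bb{y})\in J$, at distance at least $c_0$ from the ends of $J$.
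\item On $|t-\tau(g)|\leq c_0$, the function $P_g$ is differentiable, $-P_g'\asymp1$, and $P_g'$ is $\kappa$-H\"older with constant $\OO(1)$. Moreover, $P_g\{\tau(g)\}=\gamma$ and
\begin{equation}\label{eq:volume}
\theta_1(g)=\{\gamma-T_1(g,t)\}/t+\OO\big[\{t-\tau(g)\}^2\big].
\end{equation}
\item If $f\in\FF$ and $\|f-g\|_\infty\leq s$ with $s$ small enough, then $|\tau(f)-\tau(g)|\ll s$. Moreover, $|P_f'(t)-P_g'\{\tau(g)\}|\ll s^{\kappa/2}$ whenever $|t-\tau(g)|\ll s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth partition of unity on $\R^d$ made of translates of one function supported in a cube of side $r\leq1/(2L)$. Keep the members whose cube meets $\{|g-\tau(g)|\leq2r\}$. By \eqref{eq:regular}, at some point of such a cube one partial derivative has modulus at least $1/(L\sqrt d)$. On the cube, $|g-t|\ll r$ for $|t-\tau(g)|\leq r$. Dilate the cube by a large constant factor, and then choose $r$ so small that the dilated cube is interior to $\Sd$ and the derivative keeps half of this modulus there. This proves (a).

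It follows that
\[
-P_g'(t)=t\sum_\chi\int_Y\frac{\chi}{\partial_zg}\{\zeta_t(\bb{y}),\bb{y}\}\,\rd\bb{y}.
\]
This is bounded and $\kappa$-H\"older, since $\zeta_t$ is Lipschitz in $t$. As $\min g\leq\tau(g)\leq\max g$, the contour $\{g=\tau(g)\}$ is not empty. Some $\chi$ is bounded below near one of its points, so $-P_g'\{\tau(g)\}\asymp1$. After decreasing $c_0$, the same holds on the whole interval. The continuity of $P_g$ gives $P_g\{\tau(g)\}=\gamma$. The function $t\mapsto\{\gamma-T_1(g,t)\}/t$ equals $\theta_1(g)$ at $\tau(g)$ and has derivative $\{P_g(t)-\gamma\}/t^2$. This proves (b).

Finally,
\begin{equation}\label{eq:sandwich}
P_g(t+s)-s\leq P_f(t)\leq P_g(t-s)+s .
\end{equation}
By (b), this gives $|\tau(f)-\tau(g)|\ll s$, and $|P_f-P_g|\ll s$ on a fixed neighborhood of $\tau(g)$. Comparing difference quotients with step $\sqrt s$ proves (c).
\end{proof}

The next three lemmas contain all the probabilistic input for Theorem~\ref{thm:upper}. They are stated under Assumptions~\ref{ass:1}--\ref{ass:3}.

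\begin{lemma}\label{lem:variance}
For every $\phi\in L^2(\Sd)$ and every finite set of indices $\mathcal I$,
\[
\Var\Big\{\sum_{i\in\mathcal I}\phi(\bb{X}_i)\Big\}\ll|\mathcal I|\,\|\phi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Consider the integral operator with kernel $h_{i,j}$. Its norm from $L^\infty$ to $L^1$ is $\OO\{\alpha(|i-j|)\}$, by Billingsley's inequality \citep[Corollary~1.1]{Bosq1998}. Its norm from $L^{p/(p-1)}$ to $L^p$ is at most $L$, by H\"older's inequality. By the Riesz--Thorin theorem, its norm on $L^2$ is $\OO\{\alpha(|i-j|)^{(p-2)/(2p-2)}\}$. This is summable in $j$ by Assumption~\ref{ass:3}. Each diagonal term is at most $L\|\phi\|_2^2$.
\end{proof}

The pilot is built from medians of means; see \citet{LerasleOliveira2011} and \citet{LovasTukora2026} for this device under mixing.

\begin{lemma}\label{lem:pilot}
From one stretch, one can construct $g$, with values in a countable subset of $\FF$, such that $\|f-g\|_\infty\ll\e$ with probability tending to one uniformly.
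\end{lemma}

\begin{proof}
Let $N\asymp\log n$ be an odd integer with $2^N\geq n^2$. Take $N$ intervals of length $m'\asymp n/\log n$ in the stretch, separated by gaps of the same length. Choose an orthonormal basis of $\VV_\delta$ whose members are each supported on one cell. They are $\OO(\delta^{-d/2})$ by scaling. Estimate each coefficient of $f$ by the median of its $N$ empirical means.

By Lemma~\ref{lem:variance}, each mean errs by more than $C/\sqrt{m'}$ with probability at most $1/16$. Each of these $N$ events has a conditional probability, given the earlier ones, that is within $2\alpha(m')$ of its probability in $L^1$. Their indicators are therefore within $2N\alpha(m')$ of independent ones in total variation. Hence the median errs by more than $C/\sqrt{m'}$ with probability at most $2^N16^{-N/2}+2N\alpha(m')$. This is $\oo(1/n)$ because $\nu>2$, and there are $\OO(n)$ coefficients.

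With probability tending to one, the resulting function $\tilde f\in\VV_\delta$ thus satisfies $\|\tilde f-f\|_\infty\ll\delta^{-d/2}/\sqrt{m'}+\delta^\beta\ll\e$. Enumerate a countable subset of $\FF$ that is dense for the sup-norm. Let $g$ be its first member whose distance to $\tilde f$ is within $\e$ of the infimum.
\end{proof}

Strong mixing does not allow the stretches to be replaced by independent copies. The next lemma provides a substitute.

\begin{lemma}\label{lem:forms}
Let $Z_i=\sqrt m\,(\Pi_\e\mu_i-\Pi_\e f)$, $i=1,\dots,k$, come from a fixed number of distinct stretches, in chronological order. Let $G\in\VV_\e^{\otimes k}$ be determined by earlier stretches. Then $|\langle G,Z_1\otimes\dots\otimes Z_k\rangle|\leq\|G\|_2\,\OO_{\PP}(1)$.
\end{lemma}

\begin{proof}
We use the following inequality of \citet[Lemma~2.2]{DehlingPhilipp1982}. If $U,V$ are bounded random elements of a separable Hilbert space, and $\alpha$ is the mixing coefficient between the $\sigma$-fields they generate, then
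\[
|\EE\langle U,V\rangle-\langle\EE U,\EE V\rangle|\leq10\,\alpha\,\|U\|_\infty\|V\|_\infty .
\]
Let $G_0=G$, and let $G_i$ be the contraction of the first variable of $G_{i-1}$ with $Z_i$. Then $\|G_i\|_2^2=\|G_{i-1}\|_2^2\,\langle Z_i,Q_iZ_i\rangle$, where $Q_i$ is a nonnegative operator on $\VV_\e$ with trace at most one, determined by the stretches preceding that of $Z_i$. It suffices to show that $\langle Z_i,Q_iZ_i\rangle=\OO_{\PP}(1)$.

By Lemma~\ref{lem:variance}, the covariance operator of $Z_i$ has norm $\OO(1)$. Hence $\EE\|Z_i\|_2^2\ll\dim\VV_\e\ll\e^{-d}=\oo(n^\nu)$, where the last step uses $\nu\geq\beta d/D$. So $\bar Z_i=Z_i\ind_{\{\|Z_i\|_2^2\leq n^\nu\}}$ equals $Z_i$ with probability tending to one. Apply the inequality above to $Q_i$ and $\bar Z_i\otimes\bar Z_i$, whose Hilbert--Schmidt norms are at most $1$ and $n^\nu$. This gives
\[
\EE\langle\bar Z_i,Q_i\bar Z_i\rangle\leq\mathrm{tr}\{\EE Q_i\ \EE(\bar Z_i\otimes\bar Z_i)\}+10\,\alpha(m)\,n^\nu\ll1 .
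\]
Markov's inequality concludes the proof.
\end{proof}

The next lemma reduces $T_\sigma$ to a polynomial. Its essential point is the bound on the total number of derivatives in each monomial.

\begin{lemma}\label{lem:expansion}
Let $\sigma\in\{0,1\}$, $g\in\FF$ and $|t-\tau(g)|\ll\e$. For every $f\in\FF$ such that $\Delta=f-g$ satisfies $\|\Delta\|_\infty\ll\e$,
\begin{equation}\label{eq:expansion}
T_\sigma(f,t)=\int(f-\sigma t)\ind_{\{g\geq t\}}+\sum\int_Ya(\bb{y})\prod_{i=1}^k\partial_z^{j_i}\Pi_\e\Delta\{\bb{x}(\bb{y})\}\,\rd\bb{y}+\OO(\e^{\beta+\sigma}).
\end{equation}
The sum has $\OO(1)$ terms. Each term involves a box of Lemma~\ref{lem:contour}(a), the points $\bb{x}(\bb{y})=(\zeta_t(\bb{y}),\bb{y})$, a weight $|a|\ll1$, a degree $k\leq K=K(\beta)$, and integers $0\leq j_i\leq\ell$ such that
\[
j_1+\dots+j_k\leq k-1-\sigma .
\]
All these objects are determined by $(g,t,\sigma)$.
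\end{lemma}

\begin{proof}
By \eqref{eq:kernel} and \eqref{eq:approx} at the scale $\delta$, one has $|\partial_z^j\Delta|\ll\e\delta^{-j}$ for $j\leq\ell$. In particular, $\partial_zf\asymp1$ on each box. So $f(\cdot,\bb{y})=t$ has a unique root $\zeta_t(\bb{y})+u(\bb{y})$ there, and $|u|\ll\e$. The indicators of $\{f\geq t\}$ and $\{g\geq t\}$ differ only where the functions $\chi$ sum to one. Therefore
\begin{equation}\label{eq:strip}
T_\sigma(f,t)=\int(f-\sigma t)\ind_{\{g\geq t\}}-\sum_\chi\int_Y\int_0^{u(\bb{y})}\{\chi\cdot(f-\sigma t)\}\{\zeta_t(\bb{y})+v,\bb{y}\}\,\rd v\,\rd\bb{y}.
\end{equation}

Fix a box and $\bb{y}$. Let $g_j$, $\chi_j$ and $\Delta_j$ be the $j$th Taylor coefficients in $z$, at $\bb{x}(\bb{y})$, of $g$, $\chi$ and $\Pi_\e\Delta$, respectively. Then $g_1\asymp1$ and $|\Delta_j|\ll\e\delta^{-j}$. By Taylor's formula and \eqref{eq:approx} at the scale $\e$, for $|v|\ll\e$,
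\begin{equation}\label{eq:taylor}
f\{\zeta_t(\bb{y})+v,\bb{y}\}=t+\sum_{j=1}^\ell g_jv^j+\sum_{j=0}^\ell\Delta_jv^j+\OO(\e^\beta).
\end{equation}
Thus $u=\Psi(u)+\OO(\e^\beta)$, where
\[
\Psi(v)=-\frac1{g_1}\Big(\sum_{j=0}^\ell\Delta_jv^j+\sum_{j=2}^\ell g_jv^j\Big).
\]
One has $|\Psi'(v)|\ll\e/\delta$ for $|v|\ll\e$. Put $u_0=0$ and $u_{i+1}=\Psi(u_i)$. By induction, $|u_i-u|\ll\e(\e/\delta)^i+\e^\beta$ for each fixed $i$. Since $\ell+2>\beta$, the iterate $\bar u=u_{\ell+2}$ satisfies $|\bar u-u|\ll\e^\beta$.

The iterates are polynomials in $\Delta_0,\dots,\Delta_\ell$, with bounded coefficients determined by $g$ and $t$. Call $\sum_i(1-j_i)$ the \emph{order} of the monomial $\prod_i\Delta_{j_i}$. Orders add under multiplication. If all the monomials of $v$ have order at least one, then so do those of $\Delta_jv^j$ for $j\geq0$ and those of $v^j$ for $j\geq1$. Hence all the monomials of $\bar u$ have order at least one.

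The inner integrand in \eqref{eq:strip} is $\OO(\e^\sigma)$ for $|v|\ll\e$. Replace $u$ by $\bar u$, expand $\chi$, and use \eqref{eq:taylor}. Up to $\OO(\e^{\beta+\sigma})$, the inner integral becomes
\[
\sum_{i=0}^\ell\chi_i\bigg\{(1-\sigma)\,t\,\frac{\bar u^{i+1}}{i+1}+\sum_{j=1}^\ell g_j\frac{\bar u^{i+j+1}}{i+j+1}+\sum_{j=0}^\ell\Delta_j\frac{\bar u^{i+j+1}}{i+j+1}\bigg\}.
\]
The monomials in the last two sums have order at least two. Those in the first term have order at least one, and that term is absent when $\sigma=1$. So every monomial has order at least $1+\sigma$, which is the claim.
\end{proof}

The last lemma shows that no combination of scales produces a fourth regime.

\begin{lemma}\label{lem:sum}
Let $\sigma\in\{0,1\}$ and let $k\geq1+\sigma$ be fixed. With the notation of \eqref{eq:Bv},
\[
\sum_{\bb{b}\in\mathcal B^k}\Lambda(\bb{b})B(\bb{b})\min\{1,v(\bb{b})^{1/2}\}\ll\psi_{\sigma,n}(2k).
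\]
\end{lemma}

\begin{proof}
Write $b_i=\delta^{x_i}$ with $x_i\in[1,\beta]$, and relabel so that $x=x_1$ is the largest exponent. Put $w=\sum_{i\geq2}(x_i-1)$. Then $B\min(1,v^{1/2})=\delta^{E(x,w)}$, where
\[
E(x,w)=(\beta+\sigma)x+(k-1)(\beta-x)+\beta w+\tfrac12\{D-(2\beta+1)x-Dw\}_+ .
\]
The point $(x,w)$ lies in the triangle $1\leq x\leq\beta$, $0\leq w\leq(k-1)(x-1)$, which is a segment if $k=1$. The line $(2\beta+1)x+Dw=D$ cuts it into at most two polygons, and $E$ is affine on each. Let $r=\min_ir_{\sigma,i}$. We compare $E$ with $Dr$ at the four possible kinds of vertices.

\smallskip
(i) If $x=\beta$, then $E\geq\beta(\beta+\sigma)=Dr_{\sigma,3}$.

\smallskip
(ii) Suppose that $k\geq2$ and that the line meets the edge $w=0$ at $x=D/(2\beta+1)<\beta$. There, $E>(\beta+\sigma)D/(2\beta+1)\geq Dr_{\sigma,1}$.

\smallskip
(iii) Put $\rho=(d-1)/D\in[0,1)$, $s=\beta-1$ and $e=1+\sigma$. The line can meet the edge $w=(k-1)(x-1)$ only at $x=k/(k-\rho)$. There, $E$ equals
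\[
E_k=\frac{k(ks+e)}{k-\rho}.
\]
One has $E_1=Dr_{0,1}$ when $\sigma=0$, and $E_2=Dr_{\sigma,2}$. For $k\geq3$, we claim that $E_k>\min(E_2,Dr_{\sigma,3})$. Suppose that $E_k\leq E_2$. Clearing denominators and dividing by $k-2$ gives
\[
\rho\,\{(k+2)s+e\}\geq2ks .
\]
Since $\rho<1$, this forces $s<e\leq2$. Substituting the lower bound for $\rho$ into $E_k$ yields
\[
E_k\geq(k+2)s+e\geq5s+e>s(s+1+e)+e=\beta(\beta+\sigma),
\]
which proves the claim.

\smallskip
(iv) If $d=1$, the vertex $(1,0)$ is that of (iii). If $d\geq2$, move from $(1,0)$ along the edge $w=(k-1)(x-1)$. Until the next vertex, $E$ has slope $1+\sigma-k-\{(k-1)d+1\}/2<0$ in $x$. So $E(1,0)$ is strictly larger than the value at a vertex of kind (i) or (iii).

\smallskip
Thus $E\geq Dr$ everywhere. There are $\OO\{(\log n)^k\}$ terms and $\delta^D\asymp1/n$, so the sum is $\OO\{n^{-r}(\log n)^{2k}\}$. This proves the lemma when $r=r_{\sigma,3}$.

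Now suppose that $r<r_{\sigma,3}$. Then $E>Dr$ at every vertex, except possibly at the vertex (iii) when $k\leq2$. If there is no exception, a power of $n$ is gained and it absorbs the logarithms. Otherwise, writing each point as a convex combination of vertices shows that
\[
E\geq Dr+c\sum_i|x_i-x^\circ|,\qquad x^\circ=k/(k-\rho),
\]
for some $c>0$. The terms with $\Lambda=1$ then decay geometrically away from the scale $\delta^{x^\circ}$, and their sum is $\OO(n^{-r})$. Terms with $\Lambda>1$ occur only if $k=2$. In that case $r=r_{\sigma,2}$, which requires $d\geq2$, so $x^\circ>1$. These terms have some $x_i=1$, so they again gain a power of $n$.
\end{proof}

\end{document}
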